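# The Doubly Exponential Price of Strong Cyclic Runtime Consultants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A runtime consultant follows an execution and suggests actions for the next step. The *cyclic* consultant of Fisman and Sudit suggests actions that begin a best cycle through the current state of an automaton, and it is *strong* if it suggests all of them. We call a deterministic parity automaton *sound* if obeying this strong consultant, from a state on an accepting cycle, always produces an accepted word. An unsound automaton may have a sound equivalent, and we determine the cost of such a repair. For every $n$ we construct an automaton with $O(n)$ states, $O(n)$ letters and three ranks that has sound equivalents, all of which have at least $2^{2^n}$ states. Conversely, doubly exponential size suffices whenever a sound equivalent exists, and existence is decidable in exponential time. Some properties have no sound automaton. We also characterize, by their values on lasso words, the prefix-independent operators whose strong cyclic consultant is sound, and offers an action at every vertex on a cycle, in every finite graph. They are a mild generalization of LimInf. They do not include LimAvg, even if cycles are restricted to trails.

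## 1 Introduction

A runtime monitor reports that an execution has gone wrong. A *runtime consultant* (RC), introduced by Fisman and Sudit [6], tries to prevent this by offering a set of next actions, from which a controller may choose. They define two kinds. The $\leadsto$-RC aims at the best continuation of the run, and the $\circlearrowright$-RC aims at the best cycle through the current state of a given automaton. An RC is *strong* if it offers every action that serves its aim, and *weak* otherwise.

Strong consultants leave the most freedom to the controller, but this freedom can be harmful. Each step of a run may begin some good cycle while the run as a whole follows a bad one. For this reason [6] settles for weak RCs for Boolean $\omega$-regular properties, and for the operators Sup and LimSup.

For the $\circlearrowright$-RC this leaves a natural way forward. Its recommendations depend on the automaton, whereas the impossibility proof in [6] concerns one particular graph. We may therefore look for another automaton for the same property, on which the strong consultant can safely be obeyed. We call such an automaton *sound*.

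Our main result is that this repair can be possible and yet doubly exponentially expensive. We construct deterministic parity automata (DPAs) with $O(n)$ states, $O(n)$ letters and three ranks that have sound equivalent DPAs, but none with fewer than $2^{2^n}$ states (Prop. 5.2). The bound is unconditional, and the sound DPA may use any number of ranks. Storing one of its states takes at least $2^n$ bits, while the weak consultant of [6] runs on the original automaton.

Two exponentials are also enough. Given any DPA, one can decide in exponential time whether it has a sound equivalent, and if so there is one of doubly exponential size (Prop. 5.4). The answer is negative already for a simple property over two letters (Prop. 5.1).

We also ask which operators, besides LimInf, have a strong $\circlearrowright$-RC that is sound on every finite graph and offers an action at every vertex on a cycle. Among prefix-independent operators, these are exactly the ones that evaluate a lasso by the best of a fixed family of sets containing all the weights of its period (Prop. 4.1). LimAvg is not of this form. In particular, the trail-based strong consultant for LimAvg in [6, Prop. 5.7(3)] does not satisfy the compliance guarantee of [6, Prop. 4.2(2)]. With weights $0$ and $1$, it can promise a value arbitrarily close to $1$ to an obedient run whose value is $0$.

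#### Related Work

The closest results are the impossibility results for particular graphs in [6, Props. 4.4 and 6.1]. We know of no earlier result on sound automata that ranges over all automata for a property. The tension between permissiveness and liveness was studied for games by Bernet, Janin and Walukiewicz [1]. Our classification of operators is in the spirit of the characterization of parity conditions by Colcombet and Niwiński [5].

Soundness imposes a single-exit discipline on rejecting loops, which resembles reducibility of flow graphs [8] with the edges reversed. Carter, Ferrante and Thomborson [3] proved that making a flow graph reducible can cost an exponential. Kozen and Tseng [10] showed that some deterministic flowcharts have no equivalent while program. Neither result concerns consultants or parity acceptance.

We use several known ideas. Languages defined by the survival of a token were used by Kuperberg and Skrzypczak [11] for an exponential lower bound on determinization. Our counter is a reflected Gray code [9]. Our upper bound follows Madhusudan's method of checking a program with a two-way automaton on its tree [12] (see also [2]).

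Proofs that are only sketched in the body are given in full in the appendix.

## 2 Preliminaries

Graphs are finite and directed, and may have parallel edges. A *cycle* is a non-empty closed path, which may repeat vertices and edges. It is a *trail* if it repeats no edge. A cycle at $q$ is a *first-return cycle* if it visits $q$ only at its two ends. A *bottom MSCC* is a maximal strongly connected component that no edge leaves.

DPAs are complete, and all their states are reachable. We write $q\cdot u$ for the state reached from $q$ by the word $u$. States carry ranks, and a run is accepting if the least rank it visits infinitely often is even. A cycle is *accepting* if its least rank is even, and *rejecting* otherwise. An edge is *good* if it lies on an accepting cycle, and *bad* otherwise.

*Remark 2.1.* A connected union of accepting cycles is strongly connected, and its least rank is even. Hence the good edges split into disjoint strongly connected *good components*, each with an even least rank. Every path of good edges extends to an accepting cycle.

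## 3 Definition of soundness

The value of a cycle is the value of the run that repeats it forever. The following restates [6, Def. 3.3].

**Definition 3.1 (Recommendation).** The *promise* of a state $q$ is the highest value of a cycle at $q$, if there is a highest one. An edge leaving $q$ is *recommended* if it begins a first-return cycle with that value.

The set of all recommended edges is always well defined. When [6] proves that a strong RC does not exist, it shows that offering this set violates the compliance guarantee [6, Prop. 4.2(2)]. We give that guarantee a name.

**Definition 3.2 (Soundness).** An automaton is *sound* if every run that takes only recommended edges from a state $q$ onward has value at least the promise of $q$.

In a DPA, a state on no accepting cycle imposes no obligation. In a DPA we therefore reserve the word *recommended* for edges that begin an accepting first-return cycle. **A DPA is sound iff every cycle of recommended edges is accepting.**

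*Example 3.1.* Consider "infinitely many $a$'s" over $\{a,b\}$. The two-state DPA that remembers the last letter is sound, since the self-loop on $b$ is not recommended. Now split its rank-$1$ state in two, to remember the parity of the number of $b$'s since the last $a$. Both $b$-edges between these two states are recommended, and they form a rejecting cycle. So an equivalent automaton is unsound.

## 4 Strong consultants for prefix-independent operators

An *operator* is a map $\mathsf{Val}:C^\omega\to\mathbb T$, where $C$ is a set of weights and $\mathbb T$ is totally ordered. We assume it is *prefix-independent*, meaning that removing a finite prefix does not change the value. For $x\in C^+$ let $[x]=\mathsf{Val}(x^\omega)$, so that $[xy]=[yx]$. We apply operators to graphs with weighted edges, where the actions are the edges.

In [6], all cycles are allowed in the general definition, but only trails are allowed for LimAvg. We treat both conventions. Under either one, $\mathsf{Val}$ *admits strong RCs* if the following hold in every graph.

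- **(R1)** Every vertex on a cycle has a recommended edge.
- **(R2)** Every lasso of recommended edges has value at least the promise of its first vertex.

Condition (R1) excludes consultants that keep their promise by offering nothing.

*Example 4.1 (LimAvg).* For $x,y\in C^+$, let $G(x,y)$ consist of six vertices $p,p',e,e',f,f'$ joined by internally disjoint paths. The paths
$$p\to p',\quad p'\to p,\quad p'\to e,\quad e\to e',\quad e'\to p',\quad p\to f,\quad f\to f',\quad f'\to p$$
spell $x$, and the paths $e'\to f$ and $f'\to e$ spell $y$.

A trail uses each of $e\to e'$ and $f\to f'$ at most once. So the only cyclic trail with both $y$-paths is $e\,e'f\,f'e$, which avoids $p$ and $p'$. The cyclic trails with exactly one $y$-path are
$$p\,p'e\,e'f\,f'p\qquad\text{and}\qquad p'p\,f\,f'e\,e'p',$$
both of value $[x^5y]$. All other cyclic trails have value $[x]$. If $[x]<[x^5y]$, then under the trail convention the first edges of $p\to p'$ and of $p'\to p$ are both recommended.

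Take LimAvg with $x=0$ and $y=1^k$. An inner vertex of a path has one outgoing edge, and that edge is recommended. The promise of $p$ is $k/(k+5)$, yet the obedient run that alternates between $p$ and $p'$ has value $0$.

**Proposition 4.1 (Operators with strong RCs).** *Under either convention, a prefix-independent operator admits strong RCs iff there are sets $S_t\subseteq C$, for $t\in\mathbb T$, such that*
$$[x]=\max\{t\mid x\in S_t^+\}\qquad\text{for all }x\in C^+.$$

*Proof sketch.* For necessity, let $S_t$ consist of the weights that occur in words of value $t$. A graph with two loops shows that these words are closed under concatenation. It follows that for every $x\in S_t^+$ there is $y$ with $[x^5y]=t$. For trails, Example 4.1 then forces $[x]\ge t$. The full proof is in §A.1. ∎

LimInf is the case $S_t=\{c\mid c\ge t\}$. The only extra freedom is that the sets need not be nested.

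## 5 Strong consultants for $\omega$-regular properties

We now fix the property and allow the automaton to change.

### 5.1 Changing the automaton does not always help

**Proposition 5.1 (A property with no sound DPA).** *No sound DPA recognizes the set of words over $\{a,b\}$ with infinitely many occurrences of $aa$ or $bb$.*

*Proof.* Take any DPA for this language, a state $q$ in a bottom MSCC, and a letter $\sigma$. If $q\cdot\sigma=q$, this self-loop is accepting. Otherwise, read $\sigma\sigma$ and follow a shortest path back to $q$. This is an accepting first-return cycle. Thus every edge of the MSCC is recommended, including those along the rejected word $(ab)^\omega$. ∎

### 5.2 A family with a doubly exponential blow-up

**Proposition 5.2 (The price of soundness).** *For every $n\ge1$ there is a language $L_n$ over $O(n)$ letters such that:*

1. *$L_n$ is recognized by a DPA with $O(n)$ states and ranks $1,2,3$.*
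2. *$L_n$ is recognized by a sound DPA.*
3. *Every sound DPA for $L_n$ has at least $2^{2^n}$ states.*

We define $L_n$ by a partial deterministic automaton $M$, whose states we call *positions*. Think of a token on each position. A letter moves the tokens on which it is defined and removes the others. Two letters, $\sharp$ and $\flat$, are called *ticks*, and
$$L_n=\{w\mid w\text{ has infinitely many ticks, and some suffix of }w\text{ can be read in }M\text{ from some position}\}.$$

The small DPA follows at most two tokens at a time. A sound DPA cannot always follow two tokens exactly, and can be made to forget in which of $n+2$ blocks one of them lies. It must then follow a candidate token in every block. Together these candidates form a counter with exponentially many values. Finally, soundness forces the automaton to keep a separate bit for each of $2^n$ of these values.

**Positions.** There is a *hub* $\{p_0,p_1,\bar p_0,\bar p_1,e\}$, and there is one *block* for each $j\in J=\{0,\dots,n,\star\}$.

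- Blocks $0,\dots,n$ are *digits*, and their positions are called values. Digit $0$ has values $0,1,2,3$, and every other digit has values $0,1,2$. The *root* $r_j$ of digit $j$ is its value $0$.
- Block $\star$ is the *marker*. It has a root $r_\star$ and three more positions $\alpha,\beta,\gamma$.

Let $R$ be the set of roots. For $s\in\{0,1\}$ let $P_s=\{p_s,\bar p_{1-s}\}$.

**Letters.** A letter is undefined wherever its action is not listed. The *hub letters*, for $s\in\{0,1\}$ and $j\in J$, are as follows.

- $a_s$ maps $p_s\mapsto\bar p_s$ and $\bar p_{1-s}\mapsto p_{1-s}$.
- $t_{s,j}$ maps $p_s\mapsto r_j$ and $\bar p_{1-s}\mapsto p_{1-s}$, and maps every root to $e$.
- $\sharp$ maps every root to $p_0$, and maps $e\mapsto\bar p_1$.

The *counter letters* keep each surviving token in its block.

- $m_{j,k}$, for consecutive values $k,k+1$ of digit $j$, exchanges these two values. It fixes all values of every digit $i>j$. In every digit $i<j$ it fixes the largest value if $k$ is even, and the value $0$ if $k$ is odd.
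- On the marker, every $m_{j,k}$ fixes $r_\star$. In addition, $m_{0,1}$ fixes $\alpha$ and $\beta$, while $m_{0,0}$ and $m_{0,2}$ map both to $r_\star$.
- $b_\mu$, for $\mu\in\{\alpha,\beta\}$, maps $0\mapsto1$ in digit $0$, fixes the even values of the other digits, and maps $r_\star\mapsto\mu$.
- $\flat$ fixes every root.

The *test letters* are as follows.

- $d_j$, for a digit $j$, decrements the positive values of digit $j$, and maps both $r_j$ and $e$ to $e$.
- $d_\star$ maps $\gamma\mapsto r_\star$ and $r_\star\mapsto e$.
- $c$ maps $\alpha\mapsto r_\star$ and $\beta\mapsto\gamma$.

For a set $Z$ of positions, $Z\cdot u$ is its image under the word $u$. A letter is *enabled* in $Z$ if it is defined on all of $Z$. A word is *mortal* if it is undefined on every position.

A *configuration* of a set $D$ of digits consists of one value of each digit in $D$. It is *forward* if all its digits other than digit $0$ have even values.

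**Lemma 5.1 (Gray code).** *For every set $D$ of digits, the enabled letters $m_{j,k}$ link the configurations of $D$ into a single two-way path, apart from self-loops. The path starts at the all-zero configuration. If $0\in D$, then increasing digit $0$ in a forward configuration is a step away from the start.*

*Proof.* The case $D=\emptyset$ is trivial. One digit gives a path from $0$ to its largest value. Suppose we have a path from the all-zero configuration to the all-largest one, and add a higher digit $j$. There is one copy of the path for each of its values $0,1,2$. The letter $m_{j,0}$ joins the ends of copies $0$ and $1$, and $m_{j,1}$ joins the starts of copies $1$ and $2$. The result is again such a path, and it traverses copies $0$ and $2$ in their original direction. ∎

The *level* of a configuration is its distance from the start. A *door* is a step between the values $0$ and $1$ of digit $0$ in a forward configuration. When all digits are present there are $2^n$ doors.

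The following notion expresses what soundness requires of automata for $L_n$.

**Definition 5.1 (Gate).** In a graph labeled by letters, an edge leaving $q$ is a *gate* if every path that begins with this edge and reads a tick returns to $q$ before reading its first tick. The graph is *gated* if every tick-free cycle contains a gate.

**Proposition 5.3 (Two automata for $L_n$).** *Items 1 and 2 of Prop. 5.2 hold.*

*Proof sketch.* After $\sharp$, all surviving tokens are in $P_0$, and the small automaton follows these two tokens exactly. The sound automaton maintains a superset of their positions, using gated components. In the components that contain both digit $0$ and the marker, it records how each door below the current level was crossed. The full proof is in §A.2. ∎

### 5.3 The lower bound

We prove item 3 of Prop. 5.2. Fix a sound DPA $\mathcal A$ for $L_n$. The language is prefix-independent, so a cycle of $\mathcal A$ labeled $u$ is accepting iff $u^\omega\in L_n$. Since $M$ is finite, this holds iff $u$ contains a tick and no power of $u$ is mortal.

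**Lemma 5.2 (Good edges).** *No path of good edges has a mortal label, and the good edges form a gated graph.*

*Proof.* The first claim follows from Remark 2.1. Applied to the powers of a cycle, it shows that every cycle of good edges that contains a tick is accepting.

A tick-free cycle of good edges is rejecting. By soundness it contains an edge, leaving some state $q$, that is not recommended. Suppose a path of good edges begins with this edge and reads a tick before returning to $q$. Cut it after its first tick, and continue to $q$ by a shortest path of good edges. This gives an accepting first-return cycle, a contradiction. So the edge is a gate. ∎

In the rest of this subsection, gates are gates of the graph of good edges.

We use the following observation twice. Let $N$ be a strongly connected graph whose nodes are non-empty sets of positions. Suppose its edges have the form $Z\xrightarrow{\sigma}Z\cdot\sigma$, and that one of them is labeled by a tick. Then:

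$(\ast)$ *Every edge of a bottom MSCC of $\mathcal A\times N$ projects to a good edge of $\mathcal A$.*

Indeed, such an edge lies on a cycle of the product that contains a tick. The label of that cycle maps a non-empty set onto itself, so none of its powers is mortal.

Call a path of $\mathcal A\times M$ a *round* if it contains a tick and a bad edge of $\mathcal A$. The *height* $h(q,v)$ is the largest $k$ such that some concatenation of $k$ rounds ends in $(q,v)$. Heights are bounded. Otherwise two boundaries between rounds would coincide, giving a cycle whose label contains a tick and fixes a position. That cycle would be accepting and would contain a bad edge.

Heights do not decrease along edges of $\mathcal A\times M$. Let
$$H=\max_q\ \min_{v\in P_0}h(q,v),$$
and let $q^*$ attain the maximum.

**Lemma 5.3 (Forgetting the block).** *There is a state $g$ such that, for every $j\in J$, we have $h(g,r_j)\ge H$, and there is a cycle of good edges at $g$ whose label $z_j$ ends with $t_{0,j}$ or $t_{1,j}$.*

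*Proof.* Let $N$ have the following edges, for all $s\in\{0,1\}$ and $i,j\in J$:
$$P_s\xrightarrow{a_s}P_{1-s},\qquad P_{1-s}\xrightarrow{t_{1-s,i}}\{r_i,p_s\}\xrightarrow{t_{s,j}}\{e,r_j\}\xrightarrow{\sharp}P_0 .$$
This graph is strongly connected. Let $X$ be a bottom MSCC of $\mathcal A\times N$ reachable from $(q^*,P_0)$. If $(q,Z)\in X$, then $h(q,v)\ge H$ for all $v\in Z$, because $(q,v)$ is reachable from $\{q^*\}\times P_0$.

Reading $a_0a_1$ repeatedly inside $X$ leads to a tick-free cycle. By $(\ast)$ and Lemma 5.2, there is $(g,P_s)\in X$ such that the $a_s$-edge of $g$ is a gate. For all $i,j\in J$, the word
$$a_s\;t_{1-s,i}\;t_{s,j}\;\sharp$$
labels a path of good edges from $g$. This path must return to $g$ after one, two or three letters. It cannot return after one, because $a_sa_s$ is mortal.

If it returns after two letters for every $i$, put $z_i=a_st_{1-s,i}$. Otherwise, fix an $i$ for which it does not, and put $z_j=a_st_{1-s,i}t_{s,j}$ for every $j$. In both cases, for every $j$ we have $(g,P_s\cdot z_j)\in X$ and $r_j\in P_s\cdot z_j$. ∎

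Two positions are *in conflict* if they are different values of the same digit, or if they are $\alpha$ and $\beta$.

**Lemma 5.4 (No conflicts).** *Let $u,u'$ be non-empty words of counter letters with $g\cdot u=g\cdot u'$. Then there is no $j\in J$ for which $r_j\cdot u$ and $r_j\cdot u'$ are defined and in conflict.*

*Proof.* Suppose there is such a $j$. If the two positions are values $k<k'$ of digit $j$, let $\rho=d_j^{k'}\sharp$. If they are $\alpha$ and $\beta$, let $\rho=c\,d_\star\sharp$. In both cases $\rho$ maps the two positions onto $P_0$.

Choose a block $i\ne j$. The word $z_iu\rho$ is mortal. Indeed, after $z_i$ every token is in the hub or at $r_i$. After $u$ only tokens in block $i$ remain, and the first letter of $\rho$ is undefined on that block.

Since $z_i$ labels a cycle of good edges at $g$, Lemma 5.2 shows that the path labeled $u\rho$ from $g$ contains a bad edge. It also contains a tick, so it is a round from $(g,r_j)$. The same holds for $u'\rho$. Thus both positions of $P_0$ have height at least $H+1$ at the state $g\cdot u\rho=g\cdot u'\rho$. This contradicts the choice of $H$. ∎

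*Proof of Prop. 5.2, item 3.* Let $N$ be the graph of sets reachable from $R$ by enabled counter letters. A node consists of a configuration of all the digits and one marker position. The marker position is $r_\star$, except that it may be $\alpha$ or $\beta$ when digit $0$ has value $1$ or $2$. In the latter case the adjacent steps of the path in Lemma 5.1 use letters $m_{0,k}$, which are defined on $\alpha$ and $\beta$. Hence the steps of that path are always enabled. In particular, $N$ is strongly connected. It has a $\flat$-loop at $R$.

Let $X$ be a bottom MSCC of $\mathcal A\times N$ reachable from $(g\cdot\flat,R)$. By $(\ast)$, it projects to good edges. By Lemma 5.4, a state of $\mathcal A$ that occurs in $X$ occurs with only one configuration, and does not occur with both $\alpha$ and $\beta$. So it has a well-defined level.

The *descent* of such a state is the path that steps down to level $0$ using letters $m_{j,k}$ and then reads $\flat$. It is determined by the state and consists of good edges. Before its tick, it visits each lower level exactly once.

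Let $\ell_1<\dots<\ell_{2^n}$ be the levels of the upper ends of the doors. Digit $0$ has values $0,1,2,3$ at levels $\ell_i-1,\dots,\ell_i+2$, so $\ell_{i+1}\ge\ell_i+4$. Let $G_i$ be the set of states occurring in $X$ at level $\ell_i$ whose $m_{0,1}$-edge is a gate.

*Claim.* From every node of $X$ at level $\ell_i-1$, two different states of $G_i$ can be reached by words in $b_\alpha m_{0,1}^*\cup b_\beta m_{0,1}^*$.

To see this, read $b_\mu$ and then repeat $m_{0,1}$. The marker stays at $\mu$, and the level alternates between $\ell_i$ and $\ell_i+1$. We reach a tick-free cycle, which contains a gate. The source of this gate cannot be at level $\ell_i+1$, because its descent would begin with the gate and reach a tick without returning. So the source is in $G_i$ and occurs with $\mu$. The two choices of $\mu$ give different states, which proves the claim.

In particular, $|G_1|\ge2$. Now let $q\in G_i$ with $i<2^n$. Walk upward in $X$ from $q$ to level $\ell_{i+1}-1$, and apply the claim there. We obtain two paths, to different states $q',q''\in G_{i+1}$. Both paths begin with the gate of $q$, read no tick, and stay above level $\ell_i$ after their first edge.

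Extend each path by the descent of its last state. By the definition of a gate, each extended path returns to $q$. So $q$ is the state at level $\ell_i$ on the descents of both $q'$ and $q''$. Different states of $G_i$ therefore give disjoint pairs in $G_{i+1}$. Hence $|G_{i+1}|\ge2|G_i|$, and $|G_{2^n}|\ge2^{2^n}$. ∎

### 5.4 Two exponentials suffice

**Proposition 5.4 (Constructing a sound DPA).** *Let $\mathcal D$ be a DPA with $m$ states over $\Sigma$. One can decide in time $2^{\mathrm{poly}(m,|\Sigma|)}$ whether $\mathcal D$ has a sound equivalent DPA. If it does, it has one with at most $2^{2^{\mathrm{poly}(m,|\Sigma|)}}$ states.*

*Proof sketch.* A good edge that is not recommended behaves like a procedure call: within its good component, the run must come back to the source of the edge before it can reach the least rank. We unfold a sound DPA into a tree with such calls and their returns. A two-way tree automaton of polynomial size recognizes the valid trees. If there is a valid tree, there is a regular one of exponential size. Its call stack has at most exponential depth, and storing the stack in the state gives a sound DPA. The full proof is in §A.3. ∎

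## 6 Conclusions

Changing the automaton can make a strong $\circlearrowright$-RC safe to obey, and it is decidable when this is possible. The worst-case cost is doubly exponential, already for DPAs with three ranks. For prefix-independent operators on arbitrary finite graphs, requirements (R1) and (R2) leave little beyond LimInf. Both results support the use of weak consultants.

Our lower and upper bounds differ by a polynomial in the top exponent. We leave open the exact exponent, the blow-up for a fixed alphabet or for deterministic Büchi automata, and whether the decision problem is EXPTIME-hard. We have not treated the robustness value function of [7], which is not prefix-independent.

## A Omitted proofs

### A.1 Proof of Prop. 4.1

**Sufficiency.** The value of a cycle depends only on its set of weights, and it cannot decrease when that set shrinks. So every vertex on a cycle has a best cycle, and the part of that cycle up to its first return is also best. This gives (R1).

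A recommended edge lies on a best cycle of its source, and this cycle also passes through its target. Hence promises do not decrease along recommended edges. On the period of a lasso of recommended edges they equal some constant $t$. Every edge of the period lies on a cycle of value $t$, so its weight is in $S_t$. The lasso therefore has value at least $t$, which gives (R2).

**Necessity.** Assume (R1) and (R2). By (R1), if a vertex on a cycle has a single outgoing edge, then this edge is recommended. Let $S_t$ be the set of weights that occur in words $w$ with $[w]=t$. Every $x$ lies in $S_{[x]}^+$, so it suffices to prove that $x\in S_t^+$ implies $[x]\ge t$.

*Step 1: if $[u]=[v]=t$, then $[uv]=t$.* Take two simple cycles spelling $u$ and $v$ that share only their starting vertex $q$. They are the only first-return cycles at $q$. By (R1), the promise of $q$ is $t$, so $[uv]\le t$. All edges are recommended, so (R2) gives $[uv]\ge t$.

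*Step 2: let $W$ be a non-empty set of words of value $t$, and let $S$ be the set of their weights. For every $z\in S^*$ there is $y\in S^+$ with $[zy]=t$.* For the empty word, take $y\in W$. Suppose $[zy]=t$, and let $c\in S$. Rotating a word of $W$ gives a word $cy'$ of value $t$. By Step 1, $[yz\,cy']=t$, and so $[zc\,y'y]=t$.

*Step 3, for trails.* Let $x\in S_t^+$, and choose $y$ with $[x^5y]=t$. If $[x]<t$, then the run that alternates between $p$ and $p'$ in $G(x,y)$ violates (R2), by Example 4.1.

*Step 3, for all cycles.* Let $x\in S_t^+$, choose $y$ with $[x^3y]=t$, and let $S$ be the finite set of weights in $xy$. Take vertices $p,p',o$, with a path spelling $x$ from each to each of the other two. Add a self-loop at $o$ for every weight in $S$. For every $y'\in S^+$ there is a first-return cycle $p\to p'\to o\to p$ that reads $y'$ at $o$. Its value is $[x^3y']$.

By (R1), $p$ has a best cycle, of some value $t'\ge t$. Its word contains all weights of $x$ and uses only weights in $S$. Step 2, applied to this word, gives $y'\in S^+$ with $[x^3y']=t'$. So the path $p\to p'$ is recommended, and by symmetry so is $p'\to p$. Now (R2) gives $[x]\ge t'\ge t$. ∎

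### A.2 Proof of Prop. 5.3

A *reset automaton* is a complete deterministic automaton with some edges marked as *resets*. It accepts a word if the word has infinitely many ticks and the run has finitely many resets. We turn it into a DPA by adding a rank to the state. The rank is $1$ after a reset, $2$ after any other edge labeled by a tick, and $3$ otherwise.

**Lemma A.1.** *If the non-reset edges form a gated graph, then this DPA is sound.*

*Proof.* Suppose a cycle of recommended edges is rejecting. Its states lie on accepting cycles, so none has rank $1$. Hence all have rank $3$. The cycle is thus tick-free and reset-free, and it contains a gate leaving some state $(q,3)$.

An accepting cycle that begins with this gate is reset-free and reads a tick. It returns to $q$ before its first tick, and so it returns with rank $3$. It is therefore not a first-return cycle. So the gate is not recommended, a contradiction. ∎

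Both automata consist of *search states* and *tracking states*. The search states are the same in both. They are $W_j$ and $(j,v)$, for $j\in J$ and $v$ in block $j$, and $W_0$ is initial. Order $J$ cyclically.

- From every search state, $\sharp$ leads by a reset to a fixed tracking state, the *entry*.
- $W_j$ loops on non-ticks. On $\flat$ it moves by a reset to $(j,r_j)$.
- On $\sigma\ne\sharp$, the state $(j,v)$ moves to $(j,v\cdot\sigma)$ if $v\cdot\sigma$ is defined and in block $j$. Otherwise it moves by a reset to $W_{j'}$, where $j'$ follows $j$.

Each tracking state $q$ carries a set $K(q)$ of positions.

**Lemma A.2.** *The automaton recognizes $L_n$ if the following hold.*

- **(T1)** *The set of the entry contains $P_0$. For a tracking state $q$ and a letter $\sigma$, either $q\cdot\sigma$ is a tracking state and $K(q)\cdot\sigma\subseteq K(q\cdot\sigma)$, or $K(q)\cdot\sigma=\emptyset$ and the edge is a reset to $W_0$.*
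- **(T2)** *The label of every infinite reset-free path of tracking states can be read in $M$.*
- **(T3)** *Every path of tracking states has finitely many resets.*

*Proof.* An accepting run eventually has no resets and still reads ticks. So it stays among the tracking states or among the states $(j,v)$. In both cases a suffix of its word can be read in $M$.

Conversely, let $w\in L_n$, and fix a token that survives forever from some time on. Suppose the run has infinitely many resets. If, after that time, it reads $\sharp$ in a search state, then by (T1) the token stays in the current set $K$ forever. The run then never leaves the tracking states, contradicting (T3).

Otherwise, by (T3) the run eventually stays among the search states and reads no $\sharp$. So it reads $\flat$ infinitely often. At such a letter the token is at a root, say $r_j$. Without $\sharp$, it can leave block $j$ only for $e$, where it would be removed by the next $\flat$ at the latest. So it stays in block $j$. The resets lead to $W_j$ again, and from the next $\flat$ onward the run follows this token with no further reset. This is a contradiction. ∎

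**The small automaton.** Its tracking states are the non-empty sets $Z$ of at most two positions that meet at most one block. We put $K(Z)=Z$, and the entry is $P_0$. If $Z\cdot\sigma\neq\emptyset$, there is a non-reset edge to $Z\cdot\sigma$. Otherwise there is a reset to $W_0$.

These edges are well defined. The image of a hub letter meets at most one block, and no other letter moves a token into a new block. Conditions (T1)–(T3) are immediate. The hub and the blocks have bounded size, so there are $O(n)$ states. This proves item 1.

**Two kinds of gated graphs.** First, $M$ is gated, and hence so is each of its subgraphs. The following edges of $M$ are gates:

- self-loops labeled by non-ticks;
- the edges $p_s\to\bar p_s$;
- edges that increase a digit;
- the edges from $r_\star$ to $\alpha$ and to $\beta$.

The remaining non-tick edges go from $\bar p_s$ to $p_s$, from $p_s$ to a root, from a root to $e$, downward in a digit, from $\beta$ to $\gamma$, or from one of $\alpha,\beta,\gamma$ to $r_\star$. They form no cycle.

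Second, call a graph *tree-like* if its vertices form a rooted tree, every edge is a self-loop or joins a parent and a child, and ticks are read only at the root. Such a graph is gated, because every tick-free cycle contains a self-loop or an edge to a child, and that edge is a gate.

**The sound automaton.** It has three types of tracking states. We first give the non-reset edges.

*Single states* form a copy of $M$, with $K(v)=\{v\}$.

*Hub states* form a copy of the hub and the roots, with the edges of $M$ that are labeled by hub letters. The entry is $p_0$, and
$$K(p_s)=P_s\cup R,\qquad K(\bar p_s)=P_{1-s},\qquad K(r_j)=\{r_j,p_0,p_1,e\},\qquad K(e)=R\cup\{e\}.$$
The following table verifies (T1) for these edges.

| $v$ | $\sigma$ | $v\cdot\sigma$ | $K(v)\cdot\sigma$ |
|---|---|---|---|
| $p_s$ | $a_s$ | $\bar p_s$ | $P_{1-s}$ |
| $p_s$ | $t_{s,j}$ | $r_j$ | $\{r_j,p_{1-s},e\}$ |
| $\bar p_s$ | $a_{1-s}$ | $p_s$ | $P_s$ |
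| $\bar p_s$ | $t_{1-s,j}$ | $p_s$ | $\{r_j,p_s\}$ |
| $r_i$ | $t_{s,j}$ | $e$ | $\{e,r_j\}$ |
| $r_i$ | $\sharp$ | $p_0$ | $P_0$ |
| $e$ | $\sharp$ | $\bar p_1$ | $P_0$ |

*Counter states* form one component for each non-empty $I\subseteq J$. Call a set of positions *thin* if:

- it avoids the hub and $\gamma$, and has at most one position in each block; and
- if it meets digit $0$ and contains $\alpha$ or $\beta$, then its configuration is forward and digit $0$ has value $1$ or $2$.

In component $I$, every set $K(q)$ will meet exactly the blocks in $I$. Every thin set that meets exactly these blocks will be contained in one of the sets $K(q)$.

*Case 1: $I$ does not contain both $0$ and $\star$.* The states are the thin sets $Z$ that meet exactly the blocks in $I$, with $K(Z)=Z$. The edges are $Z\to Z\cdot\sigma$ for the enabled counter letters $\sigma$.

If $\star\notin I$, this is the path of Lemma 5.1, with some parallel edges and self-loops. If $\star\in I$, then $0\notin I$. The sets containing $r_\star$ form that path, and each set containing $\alpha$ or $\beta$ is a leaf attached to the node of the path with the same configuration. In both cases the component is tree-like.

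*Case 2: $I$ contains $0$ and $\star$.* A state consists of a configuration of the digits in $I$ and a *record*. The record lists one symbol of $\{r_\star,\alpha,\beta\}$ for each door between level $0$ and the current level.

There is an edge for each counter letter enabled in the configuration, and it updates the configuration as in $M$. Crossing a door upward by $m_{0,0}$, $b_\alpha$ or $b_\beta$ appends $r_\star$, $\alpha$ or $\beta$, respectively. Crossing a door downward deletes the last symbol. Other edges keep the record. This component is tree-like, where the parent of a state is reached by stepping one level down.

The set $K$ contains the configuration and $r_\star$. If the configuration is forward and digit $0$ has value $1$ or $2$, then $K$ also contains the last symbol of the record. Condition (T1) holds on these edges. The letter $m_{0,1}$ keeps the marker part of $K$, the letter $b_\mu$ maps it to the appended symbol $\mu$, and every other counter letter maps it to $\{r_\star\}$.

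Condition (T2) holds for all three types. In Case 2, the tokens on the digits survive.

**The resets.** Let $q$ be a tracking state and $\sigma$ a letter whose edge is not yet defined. Put $Y=K(q)\cdot\sigma$.

- If $q$ is a single state, then $Y=\emptyset$.
- Let $q$ be a hub state and $\sigma$ a hub letter. Then $Y$ is contained in $\{e\}$ or in $\{p_0\}$ for $q=p_s$, and it is empty for $q=\bar p_s$. It is $\{\bar p_s\}$ for $q=r_j$ and $\sigma=a_s$, and it is contained in $\{e\}$ for $q=e$.
- If $q$ is a hub state and $\sigma$ a test letter, then $Y\subseteq\{e\}$.
- If $q$ is a hub state and $\sigma$ a counter letter, then $Y\subseteq R\cdot\sigma$ is thin.
- If $q$ is a counter state and $\sigma$ a hub or test letter, then $|Y|\le1$. Here we use that $K(q)$ avoids the hub and $\gamma$, has at most one value of each digit, and does not contain both $\alpha$ and $\beta$.
- If $q$ is a counter state and $\sigma$ a counter letter, then $Y$ meets fewer blocks than $K(q)$, and it is thin. This is clear in Case 1. In Case 2, if $\sigma=m_{0,1}$, then digit $0$ has value $0$ or $3$, so the marker part of $K(q)$ is $\{r_\star\}$. Any other counter letter leaves one marker position. That position is $\mu\in\{\alpha,\beta\}$ only if $\sigma=b_\mu$, in which case the surviving digits are as thinness requires.

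Make the edge a reset. It leads to $W_0$ if $Y$ is empty, and to the corresponding single state if $|Y|=1$. Otherwise $Y$ is thin, and the edge leads to a counter state whose set contains $Y$ and meets the same blocks.

This gives (T1). A reset between tracking states leaves the hub states for good, reduces $I$, or enters the single states for good. This gives (T3), so the automaton recognizes $L_n$.

Its non-reset edges form a disjoint union of subgraphs of $M$, tree-like graphs, and the non-tick self-loops at the states $W_j$. By Lemma A.1, the resulting DPA is sound. This proves item 2. ∎

### A.3 Proof of Prop. 5.4

We use two known facts.

1. A DPA can be re-ranked within $\{0,\dots,k\}$ without changing which cycles are accepting, where $k$ is the greatest length of a chain of cycles with nested state sets and alternating acceptance [4]. The number $k$ depends only on the language [15].
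2. A two-way alternating parity tree automaton has an equivalent nondeterministic parity tree automaton with exponentially many states and polynomially many ranks, and its emptiness is decidable in exponential time [14]. If it accepts a tree, then it accepts a regular tree generated by a finite automaton of exponential size. The last claim follows from positional determinacy of the emptiness game [13].

Re-ranking preserves soundness. By the first fact, we may restrict all DPAs equivalent to $\mathcal D$ to ranks in $\{0,\dots,m\}$.

**Program trees.** A *program tree* labels each node of $\Sigma^*$ with such a rank. Each edge $x\to x\sigma$ has one of three kinds, *plain*, *call* or *abort*, and may in addition be marked as a *return*. This information is stored at $x\sigma$. The *stack* of a node lists the sources of the calls on its branch after the last abort. A node is *in use* if its branch has no return.

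An infinite word determines a *walk* from the root. At node $x$, the letter $\sigma$ takes the edge $x\to x\sigma$. If this edge is not a return, the walk moves to $x\sigma$. Otherwise it moves to the last node on the stack of $x\sigma$. The tree is *valid* if the following hold.

- **(V1)** For every return $x\to x\sigma$ with $x$ in use, the stack of $x\sigma$ is non-empty. Moreover, the least rank on the branch from the last node of that stack to $x$ is odd.
- **(V2)** The ranks along a walk satisfy the parity condition iff $\mathcal D$ accepts its word.
- **(V3)** A walk with infinitely many aborts is rejecting. A walk that eventually takes only plain edges is accepting.
- **(V4)** No infinite branch of nodes in use has infinitely many calls and finitely many aborts.

A nondeterministic tree-walking Büchi automaton of polynomial size can find a violation. For (V1) and (V4), it guesses a branch. For (V2) and (V3), it guesses a word, simulates $\mathcal D$, and performs each return by climbing until it has crossed a call edge. It also guesses and checks the least recurring ranks of the walk and of $\mathcal D$. Its dual is a universal two-way co-Büchi automaton that accepts exactly the valid trees.

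By the second fact, it remains to prove the following two claims.

**Claim 1: a sound DPA $\mathcal A$ equivalent to $\mathcal D$ gives a valid tree.**

Write $\mathcal A(x)$ for the state reached by $x$, and label $x$ with its rank. An edge of the tree is an abort if the corresponding edge of $\mathcal A$ is bad, plain if it is recommended, and a call otherwise. Mark $x\to x\sigma$ as a return if the stack of $x\sigma$ has a last node $y$ and $\mathcal A(x\sigma)=\mathcal A(y)$.

Walks then simulate runs of $\mathcal A$, which gives (V2). An accepting run takes bad edges only finitely often, and $\mathcal A$ is sound, which gives (V3). The branch segment in (V1), together with its return edge, is a first-return cycle of $\mathcal A$. Its first edge is not recommended, so it is rejecting. This gives (V1).

For (V4), consider a branch in use after its last abort. It stays in one good component. Let $F$ be the set of states of least rank in that component, and let $\operatorname{dist}$ denote the distance to $F$ within it.

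Let $q\to q'$ be an edge of the component that is not recommended. Every path in the component from $q'$ to $F$ visits $q$, since otherwise we could complete it to an accepting first-return cycle. Hence every state reachable from $q'$ in the component without visiting $q$ has distance greater than $\operatorname{dist}(q)$.

Now let $y$ and $y'$ be the sources of consecutive calls on the branch. The branch has no return, so it does not revisit $\mathcal A(y)$ after $y$, up to and including $y'$. Therefore $\operatorname{dist}(\mathcal A(y'))>\operatorname{dist}(\mathcal A(y))$. Distances are bounded, so there are finitely many calls.

**Claim 2: a valid tree generated by an automaton with $N$ states gives a sound DPA equivalent to $\mathcal D$ with at most $(N+1)^{N+1}$ states.**

Call the state of the generator at a node its *class*. The nodes on the stack of a node in use have distinct classes. Otherwise, repeating the branch between two of them forever would violate (V4). So these stacks have length at most $N$.

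A state of the DPA consists of the class of a node in use and the list of the classes on its stack. Its rank is the rank of the node. On a letter, the DPA updates the class. An abort also clears the list, and a call pushes the previous class. If the edge is a return, the DPA then pops the last class and makes it the current one. Runs simulate walks, so by (V2) this DPA is equivalent to $\mathcal D$.

Consider an abort-free walk segment from a call to the return that pops it. We claim that its least rank is odd. Delete the maximal call-to-return segments properly nested in it. Each of them has an odd least rank, by induction on length. What remains is a branch segment as in (V1). The least rank of the whole segment is thus a minimum of odd numbers.

By (V3), no accepting cycle of the DPA contains an abort. So aborts are not recommended. An abort-free first-return cycle that begins with a call must pop that call, and at that moment it is back in its starting state. It is therefore a segment of the kind just considered, and is rejecting. So calls are not recommended either.

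Every cycle of recommended edges thus consists of plain edges, and by (V3) it is accepting. Hence the DPA is sound. ∎
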